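# NP-hardness of optimal control with transformed proper orthogonal decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Galerkin projection onto transformed modes turns a convex linear-quadratic control problem into a nonconvex one. Breiten, Burela and Schulze proved that the reduced problem has a minimizer when the regularization exceeds an explicit threshold. They also proved that $m+1$ modes capture every trajectory when the $m$ actuators span an invariant subspace. We establish worst-case limits on both results, for a fixed basis and periodic advection with one shift.

For one actuator and specially constructed modes, it is NP-hard to distinguish whether the best control removes almost all of the uncontrolled cost or almost none of it. This holds even if the threshold is exceeded by any fixed factor and the mass matrix is close to the identity. For Fourier actuators, without the regularization condition, we take the modes from the exact optimal trajectory and discard only the last one. The resulting error in the optimal value is NP-hard to approximate within any polynomial factor. In the positive direction, for unitary groups, a stronger threshold involving second derivatives of the modes gives uniqueness and a certificate of global optimality.

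**Keywords:** optimal control, model order reduction, shifted proper orthogonal decomposition, computational complexity

**AMS subject classifications:** 49M41, 49K20, 35L02, 68Q17

## 1 Introduction

We study how hard it is to optimize reduced-order models (ROMs) of the control system

$$\dot y(t)=\mathcal Ay(t)+\mathcal Bu(t),\quad t\in(0,T],\qquad y(0)=y_0. \tag{1}$$

Here $\mathcal A$ generates a unitary group $\mathcal T$ on a real Hilbert space $H$, and $\mathcal Bu=\sum_{k=1}^m b_ku_k$ with actuators $b_k\in\mathcal D(\mathcal A)$. For a target $y_{\rm d}\in L^2(0,T;H)$ and $\mu>0$, the cost is

$$\mathcal J(y,u)=\frac12\int_0^T\|y-y_{\rm d}\|^2\,dt+\frac\mu2\int_0^T|u|^2\,dt. \tag{2}$$

This full-order model (FOM) gives a strictly convex problem, and so does its projection onto a fixed linear space. For transport problems, however, linear spaces often have to be large [10]. The shifted proper orthogonal decomposition (sPOD) [15] and its extension to transformed modes (tPOD) [4] therefore let the basis move. With one transformation, the ansatz is $y(t)\approx\mathcal T(z(t))\sum_i\alpha_i(t)\phi_i$, and the Galerkin equations for $(\alpha,z)$ are nonlinear.

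Breiten, Burela and Schulze [6] analyze the resulting control problem. They prove well-posedness for small controls, existence of a minimizer for large $\mu$, and necessary optimality conditions. They also show that the transformed snapshots have rank at most $m+1$ if the actuators span an $\mathcal A$-invariant subspace. Their computations apply a gradient method to truncated bases. A sequel [7] reduces the optimality system instead. We ask whether the hypotheses of [6] make the reduced minimum computable, and what happens when one keeps fewer than $m+1$ modes.

The lower bounds for such ROMs that we know of, for example [16], concern approximation errors. NP-hardness is familiar elsewhere in control theory [5], and for variational ansatzes in quantum mechanics [9, 17], where the unreduced space is exponentially large. In our examples the unreduced problem is convex and of polynomial dimension, so the reduction itself creates the difficulty. We are not aware of an earlier hardness result for control with transformed modes.

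Our contributions are the following.

- Theorem 3.1 strengthens the condition on $\mu$ so that the minimizer is unique and is the only stationary point that costs no more than $u=0$. The new condition involves second derivatives of the modes.
- Theorem 3.4 shows that the conditions of [6] give no such guarantee. For advection with one actuator and constructed modes, the reduced optimal value is NP-hard to approximate within any constant factor. The same instances can have local minimizers that are far from optimal.
- Theorem 4.2 shows that the rank bound $m+1$ is a computational threshold. For Fourier actuators, $m+1$ modes reproduce the convex FOM. With the leading $m$ sPOD modes of the exact optimal trajectory, the error in the optimal value is NP-hard to approximate within any polynomial factor. No smallness condition is imposed here, and the ROM is well posed for all controls.

Several ingredients are borrowed. Theorem 3.1 follows the pattern of the global optimality criterion in [1] and of size-times-curvature conditions [8]. Theorem 3.4 uses the phase-transition estimate of Modica and Mortola, see [13], and the encoding of covering problems by sparse linear combinations [2, 14]. Its mechanism resembles cycle skipping in waveform inversion [18].

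Section 2 recalls the ROM and fixes the computational setting. Section 3 treats small controls, Section 4 treats the truncation of one mode, and Section 5 concludes.

### Notation

We write $|\cdot|$ for Euclidean norms and $\|\cdot\|$ for the norm of $H$ and for operator norms. The $L^p$ norm in time is $\|\cdot\|_p$. The operator $f\otimes f$ maps $g$ to $\langle f,g\rangle f$. Auxiliary symbols are local to the subsection in which they are introduced, except that Section 4.2 continues the notation of Section 4.1.

## 2 Model order reduction with transformed modes

### 2.1 The tPOD-Galerkin model

**Assumption 1.** The modes $\phi_1,\dots,\phi_\ell\in\mathcal D(\mathcal A^2)$ are orthonormal with span $\mathcal V$. Moreover, $y_0\in\mathcal V$, $\mathcal Ay_0\notin\mathcal V$ and $\mathcal B\ne0$.

Put $V\alpha=\sum_i\alpha_i\phi_i$, $w=(\alpha,z)$ and $Y(w)=\mathcal T(z)V\alpha$. The ROM starts from $w(0)=(V^*y_0,0)$ and requires the residual of (1) to be orthogonal to the range of $Y'(w)$. Where the mass matrix $\mathsf M=Y'^*Y'$ is invertible, this means

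$$\dot w=(0,1)+G(w)u,\qquad G=\mathsf M^{-1}Y'^*\mathcal B. \tag{3}$$

For a basis-free form, let $P$ be the orthogonal projection onto $\mathcal V$, and set $f=V\alpha$, $\zeta=z-t$ and $h=(I-P)\mathcal Af$. The Galerkin condition says that $\dot f+\dot\zeta\mathcal Af-\mathcal T(-z)\mathcal Bu$ is orthogonal to $\mathcal V+\mathbb R\mathcal Af$. Equivalently,

$$\dot f=P\big(\mathcal T(-z)\mathcal Bu-\dot\zeta\mathcal Af\big),\qquad \|h\|^2\dot\zeta=\langle h,\mathcal T(-z)\mathcal Bu\rangle. \tag{4}$$

We write

$$J(u)=\mathcal J(Y(w),u),\qquad J_0=J(0),\qquad J_*=\inf J,\qquad R_0=\sqrt{2J_0/\mu}.$$

Every control with $J(u)\le J_0$ satisfies $\|u\|_2\le R_0$. With $\sigma^2=\lambda_{\min}(\mathsf M(w(0)))$ and $d=\|\mathcal AV\|$, the two thresholds of [6] for unitary groups are

$$\varepsilon_*=\frac{\sigma^2}{4d\|\mathcal B\|\sqrt T},\qquad \varepsilon_{\rm un}=\frac{\|y_0\|}{\|\mathcal B\|\sqrt T}.$$

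The second applies when the $2\ell$ vectors $\phi_i,\mathcal A\phi_i$ are linearly independent. We use the following facts from [6, Theorems 3.1, 3.3, 3.5 and their proofs].

- If $\|u\|_2$ is below an applicable threshold, the ROM has a unique solution on $[0,T]$. If $\|u\|_2<\varepsilon_*$, then $w(t)$ lies in the closed ball $\mathcal K_t$ of radius $\sigma/(2d)$ around $(V^*y_0,t)$. On this ball, $\mathsf M\ge(\sigma^2/4)I$.
- The functional $J$ is continuously differentiable for $\|u\|_2<\varepsilon_*$ and weakly lower semicontinuous on smaller closed balls. The first-order optimality system expresses $J'(u)=0$.
- If $R_0$ is below an applicable threshold, then $J$ has a global minimizer. This is the condition that $\mu$ be large.

### 2.2 Periodic advection and problem instances

All lower bounds concern

$$H=L^2(\mathbb R/2\pi\mathbb Z),\qquad\langle f,g\rangle=\frac1\pi\int_0^{2\pi}fg\,dx,\qquad \mathcal A=-\partial_x,\qquad T=1.$$

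Thus $\mathcal T(z)f=f(\cdot-z)$. An *instance* consists of a rational $\mu$, the actuators, a basis of $\mathcal V$, the initial value, and a target $y_{\rm d}(t)=\mathcal T(t)p_{\rm d}(t)$.

All functions of $x$ are trigonometric polynomials with rational coefficients, listed in full up to their degree. The coefficients of $p_{\rm d}$ may be rational piecewise polynomials in $t$. The orthonormal Fourier actuators of Section 4 are specified by their number. In particular, the FOM is a linear-quadratic problem whose state dimension is at most the input length.

We reduce from two problems.

**Gap exact cover** ([3], in the form used in [2]). The input consists of sets $S_1,\dots,S_N\subset\{1,\dots,n\}$ and an integer $1\le k\le N$. For every constant $C>1$, it is NP-hard to distinguish the case where $k$ of the sets partition $\{1,\dots,n\}$ from the case where every cover needs more than $Ck$ sets.

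**Set splitting** [12]. Given three-element sets $S_1,\dots,S_N\subset\{1,\dots,n\}$, it is NP-complete to decide whether the elements can be given signs so that every set contains both signs.

## 3 Optimal control under the smallness condition

### 3.1 A sufficient condition for global optimality

For a unitary group, $\mathsf M$ is a quadratic polynomial in $\alpha$ alone. Moreover,

$$\frac{d^2}{dz^2}\langle\mathcal T(z)\mathcal A\phi_i,b_k\rangle=-\langle\mathcal T(z)\mathcal A^2\phi_i,\mathcal Ab_k\rangle .$$

Hence $G$ and $Y$ are twice continuously differentiable near $\bigcup_t\mathcal K_t$. Let $\Gamma\ge\max(1,2/\sigma)$ bound the norms of $G,G',G'',Y',Y''$ on this set. It can be taken polynomial in $1/\sigma$, $d$, $\|y_0\|$, $\|\mathcal B\|$, $\|\mathcal{AB}\|$ and $\|\mathcal A^2V\|$.

**Theorem 3.1.** *Let Assumption 1 hold, and suppose that $R_0<\varepsilon_*$ and $16\Gamma^3\sqrt T R_0\le1$. If $J(u)\le J_0$ and $\|\tilde u\|_2\le R_0$, then*

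$$J(\tilde u)\ge J(u)+J'(u)(\tilde u-u)+\frac\mu4\|\tilde u-u\|_2^2. \tag{5}$$

*Consequently, the global minimizer is the only stationary point with $J\le J_0$, and $J(u)-J_*\le\|J'(u)\|^2/\mu$ whenever $J(u)\le J_0$.*

*Proof.* Let $w,\tilde w$ be the two states, and put $s=\sqrt TR_0$. We write $\delta u,\delta w,\delta Y$ for the differences of the controls, states and reconstructions. Since $e^{\Gamma s}\le2$, equation (3) and Grönwall's inequality give

$$\|\delta w\|_\infty\le2\Gamma s,\qquad\|\delta w\|_\infty\le2\Gamma\sqrt T\|\delta u\|_2 .$$

Let $\xi$ solve $\dot\xi=G'(w)[\xi]u+G(w)\delta u$ with $\xi(0)=0$. Then $e=\delta w-\xi$ satisfies

$$\dot e=G'(w)[e]u+\big(G(\tilde w)-G(w)-G'(w)[\delta w]\big)u+\big(G(\tilde w)-G(w)\big)\delta u .$$

Taylor's formula on the convex set $\mathcal K_t$ and Grönwall's inequality yield

$$\|e\|_\infty\le \Gamma R_0\|\delta w\|_\infty\|\delta w\|_2+2\Gamma\|\delta w\|_2\|\delta u\|_2\le3\Gamma\|\delta w\|_2\|\delta u\|_2 .$$

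Pointwise in time, $\|\delta Y\|\ge(\Gamma^{-1}-\Gamma^2s)|\delta w|\ge|\delta w|/(2\Gamma)$. The remainder $r=\delta Y-Y'(w)\xi$ therefore satisfies

$$\|r\|_2\le\Gamma\sqrt T\|e\|_\infty+\frac\Gamma2\|\delta w\|_\infty\|\delta w\|_2\le8\Gamma^3\sqrt T\|\delta Y\|_2\|\delta u\|_2 .$$

Expanding the squares in (2) gives

$$J(\tilde u)-J(u)-J'(u)\delta u=\frac12\|\delta Y\|_2^2+\frac\mu2\|\delta u\|_2^2+\int_0^T\langle Y(w)-y_{\rm d},r\rangle\,dt .$$

Since $\|Y(w)-y_{\rm d}\|_2\le\sqrt\mu R_0$, the integral has modulus at most

$$\tfrac12\sqrt\mu\,\|\delta Y\|_2\|\delta u\|_2\le\tfrac14\|\delta Y\|_2^2+\tfrac\mu4\|\delta u\|_2^2 .$$

This proves (5). The remaining claims follow by taking for $\tilde u$ a global minimizer. ∎

**Remark 3.2.** The new condition has the form $\mu\ge CJ_0$, as in [6]. Its constant depends on $\|\mathcal A^2V\|$, and Remark 3.5 shows that this dependence cannot simply be dropped.

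### 3.2 Hardness under the original conditions

We add a small, rapid ripple to the initial value. The thresholds $\varepsilon_*$ and $\varepsilon_{\rm un}$ stay bounded below as its frequency grows, but the tracking term acquires a periodic potential for the shift.

Let $\eta,\lambda,\mu,\kappa\in(0,1)$ be rational, and put $\beta=(1+\eta^2)/\eta$. Let $\gamma\colon[0,1]\to\mathbb R^p$ be continuous and piecewise linear with rational data. For $v\in L^2(0,1)$, define $\theta,a,c$ by

$$\dot\theta=v\cos t,\qquad\dot a=\beta v\sin t,\qquad\dot c=\frac1{2\pi}\gamma\,\dot\theta, \tag{6}$$

with zero initial values. With $e_p$ the last unit vector of $\mathbb R^p$, set

$$\mathcal E(v)=\int_0^1\Big(4\sin^2\frac\theta2+\mu v^2+|c-\lambda e_p|^2+\eta^2\theta^2+a^2\Big)dt .$$

**Proposition 3.3.** *There is a number $K_0$, polynomially bounded in $p$, $\|\gamma\|_{W^{1,\infty}}$ and the reciprocals of $\eta,\lambda,\mu,\kappa$, with the following property. For every integer $K\ge K_0$ there is an instance with regularization $\mu$, one actuator and $p+1$ modes such that:*

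1. *Assumption 1 holds, the vectors $\phi_i,\mathcal A\phi_i$ are linearly independent, and $y_{\rm d}(t)=\mathcal T(t)f_{\rm d}$ with $f_{\rm d}\in\mathcal V$.*
2. *We have $R_0\le\kappa\min(\varepsilon_*,\varepsilon_{\rm un})$, and $\|\mathsf M-I\|\le\eta^2+\kappa$ along every trajectory with $\|u\|_2\le R_0$.*
3. *We have $2K^2J_0=\lambda^2$, and*

$$|2K^2J(v/K)-\mathcal E(v)|\le\kappa\lambda^2\quad\text{whenever }\mu\|v\|_2^2\le\lambda^2. \tag{7}$$

*The instance is computable in time polynomial in $K$ and the length of the given data.*

*Proof.* We first construct the modes. Extend $g_0(t)=\gamma(t)\cos t/(2\pi)$ by a constant on $[1,\pi/2]$, and then to an even, $\pi$-periodic Lipschitz function. Taking a Fejér mean and rounding its coefficients gives a rational combination $\tilde g$ of $\cos2lx$, $0\le l\le\xi$. It approximates $g_0$ uniformly to any prescribed inverse polynomial accuracy, with $\xi$ polynomially bounded.

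Define $F,\Phi\colon\mathbb R^p\to H$ by

$$Fc=\sum_{i=1}^pc_i\cos((2i+1)x),\qquad\Phi c=c^\top\tilde g .$$

Then $F^*F=I$ and $F^*\Phi=0$. For a rational $\epsilon>0$ so small that $Z=\epsilon^2\Phi^*\Phi$ has norm below one, put

$$\Psi=\big(F(I-Z)+2\epsilon\Phi\big)(I+Z)^{-1}.$$

This is an isometry, because $(I-Z)^2+4Z=(I+Z)^2$. The actuator is

$$b=\beta\sin x+\frac1{2\epsilon}\Big(\frac12+\sum_{l=1}^\xi\cos2lx\Big).$$

The function in parentheses represents evaluation at $0$ on $\pi$-periodic trigonometric polynomials of degree at most $2\xi$. Hence

$$\Psi^*\mathcal T(-z)b=(I+Z)^{-1}\tilde g(z)=:g(z).$$

In (6) we have $\dot c=g_0v$, and the controls in (7) satisfy $\|v\|_1\le\mu^{-1/2}$. Choose the approximation accuracy and then $\epsilon$ so that replacing $g_0$ by $g$ changes $\mathcal E(v)$ by at most $\kappa\lambda^2/2$ for these controls. Inverse polynomial choices suffice. For the rest of this proof, $c$ solves $\dot c=gv$.

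For $K>\max(2\xi,2p+1)$, set

$$y_0=\eta\cos x+\frac1K\cos Kx,\qquad\mathcal V=\mathbb Ry_0\oplus\operatorname{ran}\Psi,\qquad f_{\rm d}=y_0+\frac\lambda K\Psi e_p .$$

The space $\mathcal V$ consists of even functions and contains no nonzero constant. Thus $\mathcal{AV}\perp\mathcal V$, and $\mathcal A$ is injective on $\mathcal V$. This proves claim 1.

We have $2K^2J_0=\lambda^2$ and $\mathsf M=\operatorname{diag}(I,\|\mathcal Af\|^2)$. Furthermore,

$$\|\mathcal Ay_0\|^2=1+\eta^2,\qquad\sigma=1,\qquad\|y_0\|\ge\eta,\qquad d\le\max(2/\eta,\|\mathcal A\Psi\|).$$

Both thresholds are therefore bounded below independently of $K$, whereas $R_0=\lambda/(K\sqrt\mu)$. This gives the first part of claim 2 for polynomially large $K$.

Now let $u=v/K$ with $\mu\|v\|_2^2\le\lambda^2$. Below, $O(K^{-1})$ is uniform in $t$ and $v$, with a polynomially bounded constant independent of $K$. Since $P\mathcal Af=0$, the first equation in (4) gives $f-y_0=O(K^{-1})$. Hence $\mathcal Af-\mathcal Ay_0=O(K^{-1})$, which completes claim 2.

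We have $\langle\mathcal Ay_0,\mathcal T(-z)b\rangle=(1+\eta^2)\cos z$. The second equation in (4) thus gives $\dot\zeta=(\cos z+O(K^{-1}))u$. It follows first that $\zeta=O(K^{-1})$, and then that

$$K\zeta=\theta+O(K^{-1}).$$

Also, $P\mathcal T(-z)b=\beta\sin t\cos x+\Psi g(t)+O(K^{-1})$, so

$$K(f-y_0)=a\cos x+\Psi c+O(K^{-1}).$$

Applying $\mathcal T(\zeta)$ changes this element of $\mathcal V$ by $O(K^{-1})$. Combining the last two displays, we obtain

$$K\big(\mathcal T(\zeta)f-f_{\rm d}\big)=\big(\cos(Kx-\theta)-\cos Kx\big)+\eta\theta\sin x+a\cos x+\Psi(c-\lambda e_p)+O(K^{-1}).$$

The four main terms are orthogonal, and the first has squared norm $4\sin^2(\theta/2)$. Since $\|Y(w)-y_{\rm d}\|=\|\mathcal T(\zeta)f-f_{\rm d}\|$, squaring and integrating proves (7) for polynomially large $K$. ∎

Each passage of $\theta$ between two wells of the potential costs an amount of order $\sqrt\mu$. The functional therefore counts these passages, much like a sparsity penalty.

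**Theorem 3.4.** *Fix a rational $\delta\in(0,1/2)$. For periodic advection with one actuator, it is NP-hard to distinguish*

$$J_*\le\delta J_0\qquad\text{from}\qquad J_*\ge(1-\delta)J_0 .$$

*This remains true for instances with all of the following properties.*

1. *Assumption 1 holds, the vectors $\phi_i,\mathcal A\phi_i$ are linearly independent, and $R_0\le\delta\min(\varepsilon_*,\varepsilon_{\rm un})$.*
2. *Along every trajectory with $\|u\|_2\le R_0$, we have $\|\mathsf M-I\|\le\delta$.*
3. *The target is a traveling wave $\mathcal T(t)f_{\rm d}$ with $f_{\rm d}\in\mathcal V$.*
4. *We have $J\ge(1-\delta)J_0$ on the connected component of $\{J\le J_0\}$ containing $u=0$, and $J$ has a local minimizer with cost at least $(1-\delta)J_0$.*

*Proof.* We reduce from gap exact cover with $C=54/\delta$. Let $1/\eta$ be a large integer, specified below, and put

$$\kappa=\frac\delta{80(k+1)},\qquad\tau=\eta^4,\qquad\lambda=\frac{\kappa\eta^2}{N+1},\qquad\iota=\kappa\lambda^2,\qquad\mu=\iota^2 .$$

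We require $\eta^2\le\kappa$ and $t_*:=3(N+1)\tau\le\kappa$. Note that $2\pi\iota\le\tau$.

For $j=0,\dots,N$, let $I_j=[3j\tau,3(j+1)\tau]$. Let $\chi_j$ be the continuous trapezoidal function that is supported on $I_j$, equals one on its middle third, and is linear on the other thirds. With $p=n+1$, define

$$s_0=(-\kappa^{-1}\mathbf 1,1),\qquad s_j=(\kappa^{-1}\mathbf 1_{S_j},0)\quad(j\ge1),\qquad\gamma=\lambda\sum_{j=0}^N\chi_js_j .$$

Proposition 3.3 supplies an instance with properties 1–3. In the model (6), for $t\ge t_*$ we have

$$c(t)=\lambda\sum_{j=0}^Nx_js_j,\qquad x_j=\frac1{2\pi}\int_{I_j}\chi_j\dot\theta\,dt. \tag{8}$$

*An exact cover gives a small cost.* Select the interval $I_0$ and the $k$ intervals belonging to the cover. In the middle third of each, let $\theta$ increase by $2\pi$ with slope $1/\iota$. Starting at $t_*$, let it return to zero with slope $-1/\iota$. Keep it constant at all other times, and put $v=\dot\theta/\cos t$.

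There are $2(k+1)$ passages of height $2\pi$, all completed by time $2t_*\le1/160$. Each contributes at most

$$4\pi\iota+\frac{2\pi\iota}{\cos^2(2t_*)}\le19\iota$$

to the first two terms of $\mathcal E$. Their total is at most $\delta\lambda^2/2$.

By (8), $c=\lambda e_p$ after time $t_*$. Before that time, $|c-\lambda e_p|^2\le(n\kappa^{-2}+1)\lambda^2$. With absolute implied constants, we also have

$$\int_0^1\eta^2\theta^2\,dt=O(N^3\eta^6),\qquad\|a\|_\infty\le4\pi(k+1)\beta\tan(2t_*)=O(N^2\eta^3).$$

The last three terms of $\mathcal E$ thus contribute $O(nN^6\kappa^{-2}\eta^2)\lambda^2$. We choose $1/\eta$ polynomially large so that this is at most $\kappa\lambda^2$. Then $\mathcal E(v)\le(\delta/2+\kappa)\lambda^2$. In particular (7) applies, and it gives $J_*\le\delta J_0$.

*Estimates for arbitrary controls.* Suppose that $J(v/K)\le J_0$. Then (7) gives

$$\mathcal E(v)\le(1+\kappa)\lambda^2\le2\lambda^2. \tag{9}$$

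Call an index $j$ *inactive* if $|\theta-2\pi l|\le\pi$ throughout $I_j$ for some integer $l$, and *active* otherwise.

On an inactive interval, $|\theta-2\pi l|\le\pi|\sin(\theta/2)|$. Integration by parts and (9) give

$$|x_j|=\frac1{2\pi}\Big|\int_{I_j}\dot\chi_j\,(\theta-2\pi l)\,dt\Big|\le\frac1{2\pi}\sqrt{\frac2\tau}\,\frac{\pi\lambda}{\sqrt2}=\frac\kappa{2(N+1)}. \tag{10}$$

An active interval contains a point where $\theta$ is an odd multiple of $\pi$. Since $2\lambda^2<3\tau$, it also contains a point where $4\sin^2(\theta/2)<1$. We use the inequality

$$4\sin^2(\theta/2)+\mu v^2\ge4\iota\,|\sin(\theta/2)|\,|\dot\theta|. \tag{11}$$

It shows that an active interval contributes at least $4\iota\int_{\pi/3}^\pi\sin(s/2)\,ds\ge6\iota$ to $\mathcal E$. By (9), there are at most $1/(3\kappa)<Ck$ active indices.

*Without a small cover, the cost stays large.* Suppose that every cover needs more than $Ck$ sets. Then some element $i$ belongs to no set with an active index. By (10), the number $s=\sum_{j\ge1:\,i\in S_j}x_j$ satisfies $|s|\le\kappa/2$. For $t\ge t_*$, components $i$ and $p$ of (8) give

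$$|c-\lambda e_p|^2\ge\lambda^2\big(\kappa^{-2}(x_0-s)^2+(1-x_0)^2\big)\ge\lambda^2\frac{(1-s)^2}{1+\kappa^2}.$$

Hence $\mathcal E(v)\ge(1-3\kappa)\lambda^2$. By (7), $J_*\ge(1-4\kappa)J_0\ge(1-\delta)J_0$. All parameters and their reciprocals are polynomially bounded, so this proves NP-hardness.

*Property 4.* Suppose that $J(v/K)\le J_0$ and $\|\theta\|_\infty\le\pi$. Then the index $0$ is inactive, and component $p$ of (8) gives

$$\int_0^1|c-\lambda e_p|^2\,dt\ge(1-2\kappa)\lambda^2 .$$

Thus $J(v/K)\ge(1-3\kappa)J_0$. If $\|\theta\|_\infty=\pi$, then (11) adds at least $8\iota=8\kappa\lambda^2$ to $\mathcal E$, which contradicts (9). By continuity, the component of $\{J\le J_0\}$ containing zero lies in $\{\|\theta\|_\infty<\pi\}$.

Finally, $\theta$ depends linearly and continuously on $u$. Hence $J$ attains its minimum on the bounded, closed and convex set $\{\|u\|_2\le2R_0,\ \|\theta\|_\infty\le\pi\}$. A minimizer costs at most $J_0$, so both inequalities are strict there. It is therefore a local minimizer of $J$, and its cost is at least $(1-3\kappa)J_0$. ∎

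**Remark 3.5.** Take $n=N=k=1$ and $S_1=\{1\}$, so that there are three modes, and let $K\to\infty$. Then $J_0\to0$, while $\mu$, $\sigma$, $d$, $\|y_0\|$, $\|\mathcal B\|$ and $\|\mathcal{AB}\|$ remain in a compact subset of $(0,\infty)$. Each of these instances has $J_*\le\delta J_0$ and a local minimizer with cost between $(1-\delta)J_0$ and $J_0$. Thus no condition $\mu\ge CJ_0$, with $C$ a locally bounded function of those quantities, can replace the hypothesis of Theorem 3.1. This conclusion needs no complexity assumption.

**Remark 3.6.** The FOM of the instances in Theorem 3.4 is tractable. By the adjoint equation, its optimal control has a polynomially bounded derivative. Piecewise constant controls on a polynomially fine grid therefore give its optimal value to within $\delta J_0$, by solving one linear system.

## 4 Optimal control after truncating one mode

The modes of Section 3.2 were designed for the reduction. We now take the modes from snapshots of the exact optimal trajectory, and we use the actuators from the experiments in [6], normalized to be orthonormal.

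### 4.1 Problem setup

Let $E$ be the space of trigonometric polynomials of degree at most $\xi$, and put $m=2\xi+1$. The actuators are $1/\sqrt2$, $\sin kx$ and $-\cos kx$ for $1\le k\le\xi$. Thus $\mathcal B$ is an isometry onto $E$. For $0<\eta\le1$, set

$$\mu=1,\qquad y_0=\frac\eta{\xi+1}\cos((\xi+1)x),\qquad E_0=\{q\in E:q(0)=0\},\qquad\mathcal V=E_0\oplus\mathbb Ry_0 .$$

Then $\dim\mathcal V=m$. The kernel $D=\frac12+\sum_{k=1}^\xi\cos kx$ satisfies $\langle q,D\rangle=q(0)$ for $q\in E$, and $\|D\|^2=D(0)=m/2$. Together with Bernstein's inequality, this gives

$$\sup|q|\le\sqrt m\,\|q\|,\qquad\sup|\partial_xq|\le m^{3/2}\|q\|\qquad(q\in E). \tag{12}$$

Given a curve $p\in H^2(0,1;E)$ with $p(0)=0$ and $\dot p(1)=0$, we choose the target

$$y_{\rm d}(t)=\mathcal T(t)\big(p(t)-\ddot p(t)\big).$$

Let $J_{\rm FOM}$ be the optimal value of (1)–(2). We identify a control $u$ with $v=\mathcal T(-t)\mathcal Bu$, so that $v(t)\in E$ and $\|v\|=|u|$.

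**Proposition 4.1.** *In this setting the following hold.*

1. *The optimal FOM trajectory is $\mathcal T(t)(y_0+p(t))$. The ROM with the $(m+1)$-dimensional mode space $E\oplus\mathbb Ry_0$ coincides with the FOM.*
2. *The ROM with mode space $\mathcal V$ has a unique solution for every $u\in L^2$, and $J$ has a minimizer. The solution satisfies*

$$\mathcal T(-t)Y(w(t))=q(t)+\mathcal T(\zeta(t))y_0,\qquad q(t)\in E,\qquad q(t,\zeta(t))=0 .$$

*With $e=q-p$, we have $\|v\|\ge\|\dot q\|$ and*

$$2\big(J(u)-J_{\rm FOM}\big)=\int_0^1\big(\|e\|^2+\|\dot e\|^2+\|v\|^2-\|\dot q\|^2\big)dt. \tag{13}$$

3. *Conversely, let $q\in H^1(0,1;E)$ and a Lipschitz function $\zeta$ vanish at $t=0$ and satisfy $q(t,\zeta(t))=0$. Suppose that $|\partial_xq(t,\zeta(t))|\ge1/50$ for almost every $t$ with $\dot\zeta(t)\ne0$. Then $(q,\zeta)$ is the solution for a control with $\|v\|^2-\|\dot q\|^2\le1252\,m\eta^2\dot\zeta^2$.*

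*Proof.* A FOM trajectory has the form $\mathcal T(t)(y_0+q)$ with $\dot q=v$. For any $q=p+e$ with $e(0)=0$, integration by parts gives

$$\int_0^1\big(\|q-p+\ddot p\|^2+\|\dot q\|^2\big)dt=\int_0^1\big(\|\ddot p\|^2+\|\dot p\|^2+\|e\|^2+\|\dot e\|^2\big)dt. \tag{14}$$

Hence $q=p$ is optimal for the FOM.

For either mode space, (4) keeps the coefficient of $y_0$ in $f$ equal to one. For the larger space, $h=\mathcal Ay_0\perp E$. Thus $\dot\zeta=0$ and $\dot f=v$, which proves claim 1.

For $\mathcal V$, we have $\|h\|\ge\|\mathcal Ay_0\|=\eta$, so the mass matrix stays invertible and $|\dot\zeta|\le|u|/\eta$. Put $X=\mathcal T(\zeta)f$. By the Galerkin condition, $\dot X$ is the orthogonal projection of $v$ onto $\mathcal T(\zeta)\mathcal V+\mathbb R\mathcal AX$. Therefore $\|\dot q\|\le\|\dot X\|\le\|v\|$.

These bounds and (4) give global existence, and they bound $(f,\zeta)$ in $H^1$ on bounded sets of controls. The direct method, as in [6, Theorem 3.3], then gives a minimizer. Since $\mathcal T(\zeta)y_0$ is orthogonal to $E$ and has constant norm, (13) follows from (14).

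For claim 3, put $s=\partial_xq(t,\zeta)$ and $v=\dot q+\nu\mathcal T(\zeta)D$. Here $\nu=-\eta^2\dot\zeta/s$, with $\nu=0$ wherever $\dot\zeta=0$. The residual

$$\dot X-v=\mathcal T(\zeta)(\dot\zeta\mathcal Ay_0-\nu D)$$

is orthogonal to $\mathcal T(\zeta)\mathcal V$. Its inner product with $\mathcal AX$ is $\eta^2\dot\zeta+\nu s=0$. Thus the Galerkin condition holds. Differentiating $q(t,\zeta(t))=0$ gives $\dot q(t,\zeta)=-s\dot\zeta$, whence

$$\|v\|^2-\|\dot q\|^2=2\eta^2\dot\zeta^2+\frac m2\nu^2\le1252\,m\eta^2\dot\zeta^2 .\qquad∎$$

Removing one mode thus forces the state to have a zero that moves continuously in time. Choosing where to put this zero is a combinatorial problem.

### 4.2 Hardness of the reduction error

The sPOD modes of the optimal trajectory, for the shift $z(t)=t$ used in [6], are the eigenvectors of

$$\mathcal R=\int_0^1(y_0+p)\otimes(y_0+p)\,dt .$$

We denote its eigenvalues by $\lambda_1\ge\lambda_2\ge\dots$. At most $m+1$ of them are nonzero.

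**Theorem 4.2.** *Let a set splitting problem with $n$ elements and $N$ sets be given, together with an integer $\Lambda\ge2$. In time polynomial in $n$, $N$ and $\log\Lambda$, one can construct an instance as in Section 4.1 with $m=20n+1$ such that:*

1. *The space $\mathcal V$ is spanned by the leading $m$ sPOD modes of the optimal FOM trajectory, and $0<\lambda_{m+1}\le\lambda_m/\Lambda$.*
2. *If the sets can be split, then $0\le J_*-J_{\rm FOM}\le1$.*
3. *Otherwise, $J_*-J_{\rm FOM}\ge\Lambda$.*

*In particular, approximating $J_*-J_{\rm FOM}$ within any fixed power of the input length is NP-hard for such instances.*

*Proof.* Put $\xi=10n$. We prove claims 2 and 3 with the bounds $(C_0n)^2$ and $\Lambda(C_0n)^2$, where $C_0$ is an absolute integer constant. Dividing $y_0$ and $p$ by $C_0n$ then gives the stated bounds, because (4) is invariant under a common scaling of $f$ and $u$.

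We choose integers $W$, $1/\tau$, $1/\eta$ and $1/\epsilon$, in this order. Each is a sufficiently large polynomial in $n$, $N$, $\Lambda$ and its predecessors. In particular, $\epsilon^2\le\tau$ and $28N\tau<1/3$.

*Step 1: the tests.* On $(0,2\pi)$ we use the coordinate $r$ defined by $x=\pi+2\arctan r$. For a rational polynomial $Q$ of degree at most six, the function

$$[Q](x)=\frac{Q(r)}{(1+r^2)^3}$$

is a rational trigonometric polynomial of degree at most three. Its value at $x=0$ is the coefficient of $r^6$ in $Q$. We use the nodes $x_i=\pi+2\arctan(i/n)$ for $i=0,\dots,n$.

Consider one of the given sets $S$, and let $a_1<a_2<a_3$ be the numbers $i/n$ with $i\in S$. Put $\Pi_0=1$ and $\Pi_j=\prod_{i\le j}(r-a_i)^2$. Define

$$\begin{aligned}
Q_0&=0,\qquad Q_1=-Wr,\qquad Q_7=1+W\Pi_3,\\
Q_{2j}&=1+W\,(a_j-r)\,\Pi_{j-1}\qquad(j=1,2,3),\\
Q_{2j+1}&=1+W\,(a_j-r)\,\Pi_j\qquad(j=1,2).
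\end{aligned}$$

The *positive test* for $S$ runs through $[Q_0],[Q_1],\dots,[Q_7]$ and then back to $[Q_0]$. Each step is a convex interpolation with weight $3s^2-2s^3$, where $s\in[0,1]$ is rescaled time. The two steps between $Q_6$ and $Q_7$ take time $\epsilon^2$, and all others take time $\tau$. The *negative test* is the negative of this curve.

Starting at $t=2/3$, let $p$ perform both tests for every set. This takes time at most $28N\tau$. Set $p=0$ on the rest of $[1/3,1]$.

*Step 2: the snapshot space.* Let $f_1,\dots,f_{m-1}$ be the functions $\sin kx$ and $\cos kx-1$ for $1\le k\le\xi$. They form a basis of $E_0$ whose Gram matrix is at least $I$.

Divide $[0,1/3]$ into $m$ equal intervals. On them place rescaled copies $\gamma_0,\dots,\gamma_{m-1}$ of $s^2(1-s)^2(1-2s)$, extended by zero. These functions have mean zero and a common squared norm $\omega$ of order $1/m$. On $[0,1/3]$, define

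$$p=\gamma_0(\epsilon D+f_0)+\sum_{k=1}^{m-1}\gamma_kf_k,\qquad f_0=-\frac1{\omega\epsilon D(0)}\,P\int_{2/3}^1p(t,0)\,p(t)\,dt\in E_0 .$$

The complete curve $p$ is continuously differentiable and piecewise polynomial, with $p(0)=\dot p(1)=0$.

Since $\int_0^1p\,dt=0$, we have $\mathcal R=y_0\otimes y_0+\int_0^1p\otimes p\,dt$. The choice of $f_0$ makes $P\mathcal RD=0$. Hence $D$ is an eigenvector of $\mathcal R$, and $\mathcal V$ is invariant.

During the tests, $p(t,0)$ vanishes outside the $4N$ steps of length $\epsilon^2$, and it is bounded by $W$ in modulus. The eigenvalue belonging to $D$ therefore satisfies

$$0<\frac1{\|D\|^2}\int_0^1p(t,0)^2\,dt\le(4NW^2+\omega m)\epsilon^2 .$$

All eigenvalues on $\mathcal V$ are at least $\min(\omega,\|y_0\|^2)$. This bound does not depend on $\epsilon$, so claim 1 holds for small $\epsilon$.

*Step 3: a small error gives a splitting.* Put $\Theta=2\Lambda C_0n$, and choose $W$ and $\tau$ so that

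$$\pi(3+m^{3/2}\Theta)\Big(\frac{\sqrt m\,\Theta}W\Big)^{1/6}+\Theta\sqrt{28mN\tau}<\frac18. \tag{15}$$

Suppose that $J(u)-J_{\rm FOM}\le\Lambda(C_0n)^2$. By (13), $\|\dot e\|_2\le\Theta$. Thus $\|e(t)\|\le\Theta$ for all $t$. During the tests, $e(t)$ differs from $\bar e=e(2/3)$ by at most $\Theta\sqrt{28N\tau}$ in norm.

Consider the moment when $p=[Q_7]$ in the positive test for $S$. The constraint $q(t,\zeta)=0$ reads

$$\sin^6(\zeta/2)+W[\Pi_3](\zeta)+e(t,\zeta)=0. \tag{16}$$

The subtraction formula for the tangent gives

$$[\Pi_3](x)=\prod_{i\in S}\Big(1+\frac{i^2}{n^2}\Big)\sin^2\frac{x-x_i}2\ge\pi^{-6}\min_{i\in S}\operatorname{dist}(x,x_i)^6,$$

where distance is measured on the circle. By (12) and (16), $\zeta$ lies within $\pi(\sqrt m\,\Theta/W)^{1/6}$ of a node $x_i$ with $i\in S$.

Equation (16) also gives $\sin^6(\zeta/2)+e(t,\zeta)\le0$, whereas $\sin^6(x_i/2)\ge1/8$. The function $\sin^6(x/2)$ has Lipschitz constant at most three. Hence (12) and (15) imply $\bar e(x_i)<0$.

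In the same way, the negative test yields $i'\in S$ with $\bar e(x_{i'})>0$. The signs of the numbers $\bar e(x_i)$, with zeros assigned arbitrarily, therefore split every set. This proves claim 3.

*Step 4: encoding a splitting.* Let $\chi_1,\dots,\chi_n\in\{\pm1\}$ split all sets, and put $\chi_0=0$. We construct $e^\circ\in E$ such that

$$\varphi(r):=(1+r^2)^3e^\circ(\pi+2\arctan r)\quad\text{satisfies}\quad\varphi(i/n)=\chi_i\quad(i=0,\dots,n).$$

The Fejér kernel of degree $\xi$, normalized to have maximum one at zero, is bounded by $\pi^2/(\xi x)^2$ for $0<|x|\le\pi$. The nodes lie in $[\pi,3\pi/2]$ and have spacing at least $1/n$. The interpolation matrix for the translates of this kernel to the nodes thus has unit diagonal and off-diagonal row sums at most $\pi^4/300<1/2$.

An interpolant with coefficients of modulus at most two therefore exists, and $\sup|e^\circ|\le2(n+1)$. By Bernstein's inequality,

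$$1+|\varphi|+|\varphi'|\le L\quad\text{on }[-1,2],$$

where $L=O(n^2)$ does not depend on the splitting. We require $W\ge5(L+1)^6$.

On $[0,1/3]$, take $\zeta=0$ and $q=Pp$, so that $e=-\epsilon\gamma_0D$. On $[1/3,2/3]$, use three phases of equal length:

- Move $q$ linearly from $0$ to $\sin x$, with $\zeta=0$.
- Take $q=\sin(x-\zeta)$ while $\zeta$ increases linearly to $\pi$.
- Move $q$ linearly to $e^\circ$, with $\zeta=\pi$.

For $t\ge2/3$, set $q=p+e^\circ$. It remains to find a suitable zero of $q$ during the tests.

*Step 5: following the zero.* By symmetry and time reversal, it suffices to treat the forward half of a positive test. When $p=[Q]$, we seek a zero of $F=Q+\varphi$.

From $Q_0$ to $Q_1$, the zero rests at $r=0$. From $Q_1$ to $Q_2$, we have $F(-1)>0>F(2)$ and $F'\le-W+L\le-1$ on $[-1,2]$. We follow the unique zero in this interval.

Suppose that we have reached $Q_{2j}$, following the unique zero in an interval that contains $[a_j,2]$. If $\varphi(a_j)=-1$, this zero is $a_j$. It can then rest there through $Q_7$, because $Q_l(a_j)=1$ for all $l\ge2j$.

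Otherwise $\varphi(a_j)=1$. As the set is split and the zero has not yet come to rest, $j\le2$. Between $Q_{2j}$ and $Q_{2j+2}$ we have

$$F=1+\varphi+W\,(a-r)\,U,\qquad U=\Pi_{j-1}\big(1-\vartheta+\vartheta(r-a_j)^2\big).$$

Here $a\in[a_j,a_{j+1}]$ and $\vartheta\in[0,1]$, and at each time $a=a_j$ or $\vartheta=1$. It follows that $F(a_j)=2$ and $F(2)\le L-W<0$.

On $(a_j,2]$ we have $U>0$ and $0\le U'/U\le4/(r-a_j)$. At any zero of $F$ in this interval,

$$F'=-WU-(1+\varphi)\frac{U'}U+\varphi' .$$

We claim that $F'\le-1$ there, and distinguish two cases.

- If $r-a_j\le1/(L+1)$, then $1+\varphi(r)\ge1$. The equation $F=0$ forces $r>a$ and $WU=(1+\varphi)/(r-a)\ge L+1$. Thus $F'\le-1$.
- If $r-a_j>1/(L+1)$, then $U\ge(L+1)^{-4}$. Hence $F'\le-5(L+1)^2+4L(L+1)+L\le-1$.

Consequently $F$ has exactly one zero in $[a_j,2]$. At $Q_{2j}$ it agrees with the zero followed so far. By the implicit function theorem, it moves in a piecewise continuously differentiable way. This takes us to $Q_{2j+2}$ and completes the induction. The zero comes to rest at $Q_6$ at the latest, so it does not move during the steps of length $\epsilon^2$.

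*Step 6: the cost.* Whenever the zero moves during a test,

$$|\partial_xq(t,\zeta)|=\frac{|F'(r)|}{2(1+r^2)^2}\ge\frac1{50},\qquad|\dot\zeta|\le50\sup_x|\dot p|=O(W/\tau).$$

During the motion in Step 4, the slope at the zero equals one. Proposition 4.1 therefore gives a control with

$$\int_0^1\big(\|v\|^2-\|\dot q\|^2\big)dt=O(m\eta^2W^2/\tau^2).$$

This bound is independent of $\epsilon$, and it is at most one for small $\eta$.

The integral of $\|e\|^2+\|\dot e\|^2$ over $[0,1/3]$ is at most one for small $\epsilon$. Over $[1/3,1]$ it is $O(1+\|e^\circ\|^2)=O(n^2)$, with an absolute constant. By (13), $0\le J_*-J_{\rm FOM}\le(C_0n)^2$ for an absolute $C_0$. This proves claim 2.

The instance is defined in Steps 1 and 2 by rational operations that do not use a splitting. Its length is polynomial in $n$, $N$ and $\log\Lambda$. Taking for $\Lambda$ a sufficiently high power of $n+N$ proves the final assertion. ∎

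**Remark 4.3.** The number of modes is linear in $n$. The exponential time hypothesis states that 3-SAT on $n$ variables needs time $2^{\Omega(n)}$. By sparsification [11] and the standard linear-size reductions, it implies the same for set splitting. Under this hypothesis, no algorithm approximates $J_*-J_{\rm FOM}$ within a constant factor in time $2^{o(\ell)}$ times a polynomial in the input length.

## 5 Conclusion and outlook

Unless $\mathrm P=\mathrm{NP}$, the existence theorem of [6] cannot be upgraded to an efficient approximation algorithm under the same hypotheses. Increasing its threshold by a constant factor or assuming a well-conditioned mass matrix does not help. A threshold that also controls second derivatives does give a certificate of global optimality. For Fourier actuators, discarding a single mode from the exact $(m+1)$-mode model can make the reduced problem NP-hard, even when that mode carries a negligible share of the snapshot energy.

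These are worst-case statements for a fixed basis. They do not contradict the good numerical results in [6], and they do not cover adaptive basis refinement. Theorem 3.4 uses constructed modes. Theorem 4.2 uses rapidly varying targets, and its approximation gap concerns the reduction error rather than the total cost. It remains open whether hardness persists when the modes come from the optimal trajectory and the smallness condition holds as well.
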